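\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,booktabs,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\EAR}{\exists_{01}\forall\mathbb{R}}
\newcommand{\msr}{\mathrm{msr}}

\title{Minimum Sufficient Reasons for $k$-Nearest Neighbors:\\
Exact Complexity and Optimal Inapproximability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sufficient reason for the classification of a vector is a set of features whose values force that classification. Barcel\'o, Kozachinskiy, Romero, Subercaseaux and Verschae proved that finding a smallest sufficient reason for a $k$-Nearest Neighbor classifier is NP-hard, for the Hamming distance and for the $\ell_p$-distance with any positive integer $p$. They asked whether the problem can be approximated. We show that it cannot: with $n$ features, it is hard to tell whether $n^{\varepsilon}$ features suffice or $n^{1-\varepsilon}$ are needed. This gap problem is NP-hard for $\ell_2$, and $\Sigma_2^p$-hard for $\ell_1$ and the Hamming distance when $k\geq 3$. For $\ell_p$ with $p\geq 3$, it is hard for the class defined by an existential quantifier over bits followed by a universal quantifier over the reals. In each case the exact problem lies in the same class. This determines its complexity for all these distances and every odd $k$, including the case of $\ell_1$ that was left open. In the two remaining cases, $k=1$ with $\ell_1$ or the Hamming distance, we obtain the same gap unless NP has subexponential-time algorithms.
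\end{abstract}

\section{Introduction}

\paragraph{Sufficient reasons for nearest neighbors.}
A $k$-Nearest Neighbor ($k$-NN) classifier labels a vector $\bar x$ by a vote among the $k$ training examples closest to it. When there are many features, exhibiting the voters says little about which features mattered. A \emph{sufficient reason}, or \emph{abductive explanation}, answers that question: it is a set of features such that no change to $\bar x$ outside the set alters the label. Such an explanation is useful only if it is short.

Barcel\'o et al.~\cite{BKRSV} began the complexity-theoretic study of these explanations for $k$-NN. Their Theorem~1 says that deciding whether there is a sufficient reason of a given size is NP-hard for every odd $k$. This holds for Boolean vectors with the Hamming distance, and for real vectors with the $\ell_p$-distance for any integer $p\geq1$. They also prove NP-completeness for $\ell_2$, NP-completeness for $k=1$ with $\ell_1$ or the Hamming distance, and $\Sigma_2^p$-completeness for $k\geq3$ with the Hamming distance. They leave open the complexity for $\ell_1$ with $k\geq 3$, and ask whether a sufficient reason of nearly minimum size can be found efficiently. For $p\geq 3$ they prove NP-hardness only.

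\paragraph{Why approximation?}
In several settings an inclusion-minimal sufficient reason can be computed in polynomial time by discarding features one by one~\cite{BKRSV}. The outcome can be much larger than necessary.

\begin{example}
Take the Hamming distance on $\{0,1\}^{2r+1}$ and $k=1$. The only negative example is $(1,\dots,1)$, and the positive examples are $(0,1,\dots,1)$ and $(1,0,\dots,0)$. A vector is classified positively if and only if its first component is $0$, or at least $r$ of its other components are $0$. So the first feature alone is a sufficient reason for $\bar 0$. If the greedy procedure discards that feature first, it ends with a sufficient reason of size $r$. \qed
\end{example}

We show that, up to a factor $n^{\varepsilon}$, every efficient algorithm does this badly on some inputs.

\paragraph{Context.}
We know of no earlier study of the approximation ratio of this problem for $k$-NN. For neural networks, minimum sufficient reasons are $\Sigma_2^p$-complete~\cite{BMPS} and $\Sigma_2^p$-hard to approximate within $n^{1/2-\varepsilon}$~\cite{BEG}. Strong inapproximability at the second level of the polynomial hierarchy goes back to Umans~\cite{Umans} and to Ta-Shma, Umans and Zuckerman~\cite{TUZ}. Kozachinskiy~\cite{Koz} proved a large gap for probabilistic sufficient reasons of decision trees.

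At the level of NP, the nearest classical problems are minimum monotone satisfying assignment~\cite{ABMP,DS,CMV} and sparsest solutions of linear systems~\cite{AK}. The worst-case lower bounds in those papers have the form $2^{\log^{1-\varepsilon}n}$. In 2026, polynomial factors were reached by algebraic reductions for the closest vector and nearest codeword problems~\cite{OpenAI,Song}; see also~\cite{Gao}. List-recoverable codes, our main tool, have recently been used to amplify gaps for parameterized set cover~\cite{LZ}.

\paragraph{Our contributions.}
For every fixed $\varepsilon>0$, we consider the task of distinguishing inputs with a sufficient reason of size at most $n^\varepsilon$ from inputs whose sufficient reasons all have size at least $n^{1-\varepsilon}$.
\begin{itemize}
\item For the $\ell_2$-distance, the task is NP-hard for every odd $k$.
\item For the $\ell_1$-distance and the Hamming distance, it is $\Sigma_2^p$-hard for every odd $k\geq3$. In particular, the exact problem for $\ell_1$ is $\Sigma_2^p$-complete.
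\item For the $\ell_p$-distance with $p\geq3$, it is hard, already for $k=1$, for a class $\EAR$ that contains both $\Sigma_2^p$ and the universal theory of the reals. The exact problem is complete for this class.
\item For $k=1$ with $\ell_1$ or the Hamming distance, the task has no polynomial-time algorithm unless NP has subexponential-time algorithms. This falls short of NP-hardness. Assuming only $\mathrm P\neq\np$, we exclude the smaller ratio $2^{\log^{1-\varepsilon}n}$ in these two cases.
\end{itemize}

All four reductions use an idea of Umans~\cite{Umans}. A witness is encoded by a small set of features, in such a way that even a very large set of features contains few encodings. Our encoding is the expander of Guruswami, Umans and Vadhan~\cite{GUV}, which is built on the codes of Parvaresh and Vardy~\cite{PV}. The work is then to make a nearest neighbor rule inspect the encoded witnesses. It has to do so with very few auxiliary features, because they count towards $n$. It also has to keep working when some auxiliary features are fixed, because a sufficient reason may contain them. Other borrowed ideas are credited where they are used.

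\paragraph{Organization of the paper.}
Sections~\ref{sec:def} and~\ref{sec:problems} define the classifiers and the problems. Section~\ref{sec:main} states the main theorem and sets up the common tools. Its four parts are proved in Sections~\ref{sec:l2}--\ref{sec:k1}. Section~\ref{sec:final} contains a summary and open questions.

\section{Definitions}\label{sec:def}

\paragraph{Basics.}
We follow the notation of~\cite{BKRSV}, and refer to its results by their numbers in the arXiv version. A \emph{setting} $(M,D)$ is either $(\{0,1\},D_H)$, Boolean vectors with the Hamming distance, or $(\R,D_p)$, real vectors with the $\ell_p$-distance for a fixed integer $p\geq1$. Input numbers are rationals written in binary. The Hamming distance is the restriction of the $\ell_1$-distance to Boolean vectors, and we write $\|\cdot\|_1$ for both. We let $[n]=\{1,\dots,n\}$, and $\bar 1_T$ is the characteristic vector of a set $T$.

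\paragraph{Nearest neighbor classification.}
Fix an odd $k$ and put $\kappa=(k+1)/2$. Let $S^+,S^-\subseteq M^n$ be finite sets of positive and negative examples. The $k$-NN classifier $f\colon M^n\to\{0,1\}$ has $f(\bar y)=1$ if and only if the $\kappa$-th smallest distance from $\bar y$ to a point of $S^+$ is at most the $\kappa$-th smallest distance to a point of $S^-$. A missing $\kappa$-th distance counts as $+\infty$. This is the majority rule with ties resolved positively \cite[Proposition~1]{BKRSV}.

A set $X\subseteq[n]$ is a \emph{sufficient reason} for $\bar x$ if $f(\bar y)=f(\bar x)$ for every $\bar y\in M^n$ that agrees with $\bar x$ on $X$. We write $\msr(f,\bar x)$ for the least size of a sufficient reason.

\paragraph{Weights and multiplicities.}
In a \emph{generalized classifier}, each example has a multiplicity between $1$ and $\kappa$. In the continuous setting, an example $\bar a$ may also carry an integer \emph{weight} $\omega$, and its distance from $\bar y$ is replaced by the \emph{score} $\|\bar y-\bar a\|_p^p+\omega$. The same point may occur with several weights. If all multiplicities are $\kappa$, the rule compares the smallest positive score with the smallest negative score. Hence a weighted $1$-NN classifier is a generalized $k$-NN classifier for every odd $k$.

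The next lemma removes both extensions. The treatment of multiplicities is that of \cite[Theorem~5]{BKRSV}.

\begin{lemma}\label{lem:weights}
From a generalized classifier $f$ described by $s$ bits, one can compute in polynomial time an ordinary $k$-NN classifier $f'$ with $e=O(\log s)$ additional features such that, for every $\bar x$,
\[\msr(f,\bar x)\ \leq\ \msr(f',(\bar x,\bar 0))\ \leq\ \msr(f,\bar x)+e.\]
\end{lemma}

\begin{proof}
Add a common constant to the weights to make them non-negative. Write each weight as a sum of $p$-th powers of integers, by repeatedly subtracting the largest possible power. One step replaces $R$ by a number that is at most $pR^{1-1/p}$, and this is at most $R^{1-1/(2p)}$ once $R$ exceeds a constant. So $O(\log s)$ powers suffice. Append their bases to the example as new components, padded with zeros to a common length. Append also a unit vector of dimension $2\kappa$. Use different unit vectors for different copies of an example, taking them from the first $\kappa$ for positive examples and from the last $\kappa$ for negative ones.

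The $p$-th power of the distance from $(\bar y,\bar 0)$ to a new example is the old score plus a common constant. Thus $f'(\bar y,\bar 0)=f(\bar y)$. A sufficient reason for $f'$ therefore restricts to one for $f$, and a sufficient reason for $f$ together with all new features is one for $f'$. In the discrete setting only the unit vectors are appended.
\end{proof}

\section{Problems}\label{sec:problems}

\paragraph{Decision problems.}
The problem {\sc $k$-Minimum Sufficient Reason}$(M,D)$ of~\cite{BKRSV} asks, given $S^+$, $S^-$, $\bar x$ and an integer $\ell$, whether $\msr(f,\bar x)\leq\ell$. For $0<\varepsilon<1/2$ we study the following promise version.

\begin{center}
\fbox{\begin{tabular}{lp{10cm}}
{\small PROBLEM} : & {\sc $(k,\varepsilon)$-Gap Sufficient Reason}$(M,D)$\\
{\small INPUT} : & Sets $S^+,S^-\subseteq M^n$ defining a classifier $f$, and $\bar x\in M^n$, with $n\geq2$\\
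{\small OUTPUT} : & {\sc Yes} if $\msr(f,\bar x)\leq n^{\varepsilon}$, and {\sc No} if $\msr(f,\bar x)\geq n^{1-\varepsilon}$
\end{tabular}}
\end{center}

\paragraph{Complexity classes.}
The class $\ER$ consists of the languages that reduce in polynomial time to the existential theory of the reals. It contains NP. Consider languages $\mathcal L$ of the form
\begin{equation}\label{eq:class}
I\in\mathcal L\quad\iff\quad (I,w)\notin\mathcal R\ \text{ for some } w\in\{0,1\}^{N},
\end{equation}
where $N$ is a polynomial in $|I|$. When $\mathcal R$ ranges over NP, these languages form $\Sigma_2^p$. We denote by $\EAR$ the class obtained when $\mathcal R$ ranges over $\ER$; the subscript records that the outer quantifier is over bits. We call $w$ \emph{refutable} if $(I,w)\in\mathcal R$.

\section{Minimum Sufficient Reasons}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix an odd integer $k\geq1$ and $0<\varepsilon<1/2$. Under deterministic polynomial-time many-one reductions, {\sc $(k,\varepsilon)$-Gap Sufficient Reason}$(M,D)$ is
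\begin{enumerate}
\item $\np$-hard for $(\R,D_2)$;
\item $\Sigma_2^p$-hard for $(\R,D_1)$ and for $(\{0,1\},D_H)$, if $k\geq3$;
\item $\EAR$-hard for $(\R,D_p)$, for every integer $p\geq3$.
\end{enumerate}
In the remaining cases we have the following.
\begin{enumerate}\setcounter{enumi}{3}
\item Let $k=1$, and let the setting be $(\R,D_1)$ or $(\{0,1\},D_H)$. For every $\gamma>0$, every language in $\np$ has a deterministic many-one reduction to the problem that takes time $2^{O(s^\gamma)}$ on inputs of length $s$.
\end{enumerate}
\end{theorem}

The theorem settles every case of the exact problem for which~\cite{BKRSV} has no completeness result.

\begin{corollary}\label{cor:exact}
{\sc $k$-Minimum Sufficient Reason}$(\R,D_1)$ is $\Sigma_2^p$-complete for every odd $k\geq3$. {\sc $k$-Minimum Sufficient Reason}$(\R,D_p)$ is $\EAR$-complete for every odd $k\geq1$ and every integer $p\geq3$.
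\end{corollary}

\begin{proof}
For hardness, take $\ell=\lfloor\sqrt n\rfloor$. For membership, let $w$ in \eqref{eq:class} encode a set $X$, and declare it refutable if $|X|>\ell$ or $X$ is not a sufficient reason. For $\ell_1$ this condition is in NP \cite[Theorem~5]{BKRSV}. For $\ell_p$ it is in $\ER$. Indeed, we quantify over $\bar y$ and over the numbers $\delta=|\bar y[j]-\bar a[j]|$ for all examples $\bar a$, which are defined by $\delta\geq0$ and $\delta^2=(\bar y[j]-\bar a[j])^2$. As $k$ is fixed, $f(\bar y)$ is a polynomial-size Boolean combination of comparisons between sums of $p$-th powers of these numbers.
\end{proof}

An algorithm with approximation ratio $n^{1-\varepsilon}$ solves the gap problem with parameter $\varepsilon/3$. This gives the next corollary.

\begin{corollary}\label{cor:apx}
Let $\varepsilon>0$. A polynomial-time $n^{1-\varepsilon}$-approximation of minimum sufficient reasons implies $\mathrm P=\np$ in cases (1)--(3), and $\np\subseteq\bigcap_{\gamma>0}\mathrm{DTIME}(2^{s^\gamma})$ in case (4). In cases (2) and (3), such an algorithm with a SAT oracle implies $\mathrm P^{\np}=\Sigma_2^p$.
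\end{corollary}

The exponent is optimal, since the set of all features is an $n$-approximation whenever $f$ is not constant. The rest of this section contains what the four proofs have in common.

\paragraph{Blocking sets.}
Let $W\subseteq\R^\nu$ with $\bar 0\notin W$. A set $X\subseteq[\nu]$ \emph{blocks} $W$ if no point of $W$ vanishes on all of $X$. Let $\beta(W)\leq\nu$ be the least size of a blocking set. If $W=f^{-1}(1)$, then $\msr(f,\bar 0)=\beta(W)$. For parts (1)--(3) we first construct a set $W$ whose blocking number has a large gap, and then represent $W$ by a classifier with $O(\nu)$ features.

\paragraph{Parameters.}
Each reduction has a constant integer parameter $c\geq4$, and uses a power of three $L$ that is a sufficiently large polynomial in the input length. We always write
\[q=L^{c+2},\qquad K=L^{c^2},\qquad V=\F_q^{\,c},\qquad\text{so that } |V|=L^{c^2+2c}.\]
Constants in $O(\cdot)$ may depend on $c$, $k$ and $p$. It is enough to produce instances such that, for some $A$ independent of $c$,
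\begin{equation}\label{eq:goal}
K\leq n\leq L^{c^2+3c},\qquad \msr\leq L^{Ac}\ \text{ on yes-instances},\qquad \msr\geq K\ \text{ on no-instances}.
\end{equation}
Indeed, for $c\geq\max(A,3)/\varepsilon$ we then have $L^{Ac}=K^{A/c}\leq n^\varepsilon$ and $K\geq n^{c/(c+3)}\geq n^{1-\varepsilon}$.

\paragraph{The encoding.}
The following lemma is the construction of~\cite{GUV,PV} in characteristic three. We include its proof because we need a particular form of it.

\begin{lemma}\label{lem:code}
Let $1\leq d\leq L/c$. There are $\F_3$-linear maps $H_\alpha\colon\F_3^d\to V$, for $\alpha\in\F_q$, computable in time polynomial in $d$ and $\log L$, with the following properties.
\begin{itemize}
\item[(a)] If $u\neq u'$, then $H_\alpha(u)=H_\alpha(u')$ for fewer than $q/L$ values of $\alpha$.
\item[(b)] Let $T\subseteq V$ with $|T|<K$. Call $u$ \emph{heavy} if $H_\alpha(u)\in T$ for at least $q/L$ values of $\alpha$. Then fewer than $K$ vectors are heavy.
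\end{itemize}
\end{lemma}

\begin{proof}
An irreducible polynomial over $\F_3$ of any given degree can be found deterministically in time polynomial in the degree~\cite{Shoup}. This gives a representation of $\F_q$ and an irreducible $E\in\F_3[Y]$ of degree $d$. Let $h=L^c$. Let $P_u\in\F_3[Y]$ be the polynomial of degree less than $d$ with coefficient vector $u$, and let $P_{u,j}=P_u^{h^j}\bmod E$. Define
\[H_\alpha(u)=(P_{u,0}(\alpha),\dots,P_{u,c-1}(\alpha)).\]
This map is linear because $h$ is a power of three. Property (a) holds because $P_u-P_{u'}$ has fewer than $d$ roots.

For (b), since $h^c=K>|T|$, there is a nonzero $Q\in\F_q[Y_0,\dots,Y_{c-1}]$ of degree less than $h$ in each variable that vanishes on $T$. The polynomial $Q(P_{u,0}(Y),\dots,P_{u,c-1}(Y))$ has degree less than $cdh\leq q/L$, so it is zero when $u$ is heavy. Substitute a root $\theta$ of $E$ from the algebraic closure of $\F_q$. We find that $P_u(\theta)$ is a root of $Q(Z,Z^h,\dots,Z^{h^{c-1}})$. This polynomial has degree less than $K$, and it is nonzero because distinct monomials of $Q$ give distinct powers of $Z$. Finally, $u\mapsto P_u(\theta)$ is injective.
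\end{proof}

We say that $T$ \emph{covers} $u$ if $H_\alpha(u)\in T$ for all $\alpha$. Covered vectors are heavy. For $\bar\alpha\in\F_q^m$ we write $H_{\bar\alpha}(u)=(H_{\alpha_1}(u),\dots,H_{\alpha_m}(u))\in V^m$.

\section{The Continuous Setting with the $\ell_2$-distance}\label{sec:l2}

For $\ell_2$, the sets we can represent are unions of polyhedra. We use the familiar correspondence between weighted Euclidean distances and maxima of affine functions~\cite{Aur}.

\begin{proposition}\label{prop:l2}
Let $W=P_1\cup\dots\cup P_J\subseteq\R^\nu$, where each $P_j$ is given by a non-empty system of non-strict linear inequalities with integer coefficients, and $\bar0\notin W$. One can compute in polynomial time a weighted $1$-NN classifier $f$ over $(\R,D_2)$ with $3\nu$ features and $\msr(f,\bar0)=\beta(W)$.
\end{proposition}

\begin{proof}
Write $P_j=\{\bar y\mid A_{j,l}(\bar y)\geq0\text{ for all }l\}$, with $A_{j,l}$ affine. A vector $\bar z\in\R^{3\nu}$ consists of $\bar y$ and two more groups of $\nu$ components, whose sums we call $\sigma$ and $\rho$. For an integer affine function $\Lambda(\bar z)=\langle\bar a,\bar z\rangle+e$, the example $\bar a$ with weight $-\|\bar a\|_2^2-2e$ has score $\|\bar z\|_2^2-2\Lambda(\bar z)$. Take the positive examples corresponding to the functions $\Lambda_j=2j\sigma-j^2\rho$, and the negative examples corresponding to the functions $\Lambda_j-A_{j,l}$. Then
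\[f(\bar z)=1\quad\iff\quad \max_j\Lambda_j(\bar z)\ \geq\ \max_{j,l}\big(\Lambda_j(\bar z)-A_{j,l}(\bar y)\big).\]

If $f(\bar z)=1$ and $j$ attains the maximum on the left, then $\bar y\in P_j$. So $f(\bar0)=0$, and every blocking set of $W$ is a sufficient reason.

Conversely, let $X\subseteq[3\nu]$ with $|X|<\beta(W)$. Some point $\bar y$ of some $P_j$ vanishes on $X\cap[\nu]$. As $|X|<\nu$, each additional group has a component outside $X$, so $\sigma$ and $\rho$ can be chosen freely. With $\sigma=j\rho$ we have $\Lambda_j-\Lambda_{j'}=(j-j')^2\rho$. Hence $f(\bar z)=1$ for large $\rho$, and $X$ is not a sufficient reason.
\end{proof}

We reduce from subset sum over $\F_3^d$: given $g_1,\dots,g_N,g^*\in\F_3^d$, is there $w\in\{0,1\}^N$ with $\sum_i w_ig_i=g^*$? This problem is NP-hard. It contains positive 1-in-3 SAT \cite[Problem LO4]{GJ}, because three bits sum to $1$ modulo $3$ exactly when one of them is $1$ and the others are $0$. Take $L>\max(cd,N+1)$ and $m=c^2+1$.

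The idea is to follow the partial sums of a solution through their fingerprints under $H_{\bar\alpha}$. There are only polynomially many fingerprints, and by linearity each is obtained from the previous one by an addition. For $T\subseteq V$ and $\bar\alpha\in\F_q^m$, the fingerprints that can be reached inside $T$ are
\[R_0=\{0\},\qquad R_i=\big(R_{i-1}+\{0,H_{\bar\alpha}(g_i)\}\big)\cap T^m\quad(i\in[N]).\]
There are exponentially many subset sums, so a union bound over all of them is useless. It suffices, however, to control the first step at which a partial sum stops being heavy.

\begin{lemma}\label{lem:reach}
On a no-instance, for every $T\subseteq V$ with $|T|<K$ there is $\bar\alpha\in\F_q^m$ such that $|R_i|\leq K$ for all $i$, and $H_{\bar\alpha}(g^*)\notin R_N$.
\end{lemma}

\begin{proof}
Let $G$ consist of $0$ and the heavy vectors, so $|G|\leq K$. Choose $\bar\alpha$ uniformly at random, and consider the following events:
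\begin{itemize}
\item $H_{\bar\alpha}(u+g_i)\in T^m$, for each $u\in G$ and $i\in[N]$ with $u+g_i\notin G$;
\item $H_{\bar\alpha}(u)=H_{\bar\alpha}(g^*)$, for each $u\in G\setminus\{g^*\}$.
\end{itemize}
Each has probability less than $L^{-m}$, and $(N+1)KL^{-m}=(N+1)/L<1$. Fix $\bar\alpha$ for which none occurs. By induction on $i$, every element of $R_i$ equals $H_{\bar\alpha}(u)$ for some $u\in G$ that is a subset sum of $g_1,\dots,g_i$. This gives $|R_i|\leq K$. Since $g^*$ is not a subset sum, it also gives $H_{\bar\alpha}(g^*)\notin R_N$.
\end{proof}

Unreachability is certified by a potential function on the fingerprints, which is a solution of a linear system. One variable per fingerprint would be far too many. But only $K$ fingerprints are reachable in each layer, so a potential that is a polynomial of degree $2K$ will do. This is the argument that makes cyclic polytopes neighborly~\cite{Gale}.

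\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Fix an efficiently computable bijection $\iota\colon V^m\to[|V|^m]$. The variables are $z_v$ for $v\in V$, and $y_{i,j}$ for $0\leq i\leq N$ and $j\in[3K]$. Their number $\nu$ lies between $|V|$ and $4|V|$. For $s\in V^m$ define the linear form
\[\varphi_i(s)=\sum_{j=1}^{3K}(\iota(s)+j)^{2K}\,y_{i,j}.\]
For $\bar\alpha\in\F_q^m$, let $P_{\bar\alpha}$ be the polyhedron defined by $\varphi_0(0)\geq1$, by $\varphi_N(H_{\bar\alpha}(g^*))\leq0$, and by
\begin{equation}\label{eq:step}
\varphi_{i-1}(s)\ \leq\ \varphi_i(s')+\sum_{l=1}^m z_{s'[l]}\qquad\text{for } i\in[N],\ s\in V^m,\ s'\in\{s,\ s+H_{\bar\alpha}(g_i)\}.
\end{equation}
Let $W=\bigcup_{\bar\alpha}P_{\bar\alpha}$. Then $\bar0\notin W$. The coefficients have $O(K\log L)$ bits, so $W$ can be written down in time polynomial in $L$.

Suppose that $w$ is a solution, with partial sums $u_0=0,u_1,\dots,u_N=g^*$. Let $X$ consist of the variables $z_v$ with $v=H_\alpha(u_i)$ for some $i\in[N]$ and $\alpha\in\F_q$. A point of $P_{\bar\alpha}$ that vanishes on $X$ would satisfy
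\[1\leq\varphi_0(H_{\bar\alpha}(u_0))\leq\dots\leq\varphi_N(H_{\bar\alpha}(u_N))\leq0.\]
Hence $\beta(W)\leq Nq$.

Suppose now that there is no solution, and let $X$ be any set of fewer than $K$ variables. Put $T=\{v\mid z_v\in X\}$ and take $\bar\alpha$ from Lemma~\ref{lem:reach}. The function $\pi_i(s)=\prod_{r\in R_i}(\iota(s)-\iota(r))^2$ is $0$ on $R_i$ and at least $1$ elsewhere. Define $M_N=1$ and $M_{i-1}=M_i(1+\max_s\pi_i(s))$.

For each $i$, at least $2K+1$ of the variables $y_{i,j}$ lie outside $X$. By the Vandermonde determinant, the corresponding polynomials $(Z+j)^{2K}$ span all polynomials of degree at most $2K$. So we can choose the $y_{i,j}$, with value $0$ on $X$, in such a way that
\[\varphi_i(s)=1-M_i\pi_i(s)\qquad\text{for all $i$ and $s$.}\]
Set $z_v=0$ for $v\in T$, and $z_v=M_0$ otherwise. Then $\varphi_0(0)=1$ and $\varphi_N(H_{\bar\alpha}(g^*))\leq0$. To verify \eqref{eq:step}, note that always $\varphi_{i-1}(s)\leq1$ and $\varphi_i(s')\geq1-M_{i-1}$. There are three cases.
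\begin{itemize}
\item If $s\notin R_{i-1}$, the left side is at most $1-M_{i-1}$.
\item If $s'\in R_i$, the right side is at least $1$.
\item Otherwise $s'\notin T^m$, and the right side is at least $1-M_{i-1}+M_0\geq1$.
\end{itemize}
We have found a point of $W$ that vanishes on $X$. Hence $\beta(W)\geq K$.

Proposition~\ref{prop:l2} and Lemma~\ref{lem:weights} give a $k$-NN instance with $3\nu+O(\log L)$ features. Its optimum is at most $Nq+O(\log L)\leq L^{2c}$ in the first case and at least $K$ in the second. So \eqref{eq:goal} holds with $A=2$.
\end{proof}

\section{The $\ell_1$-distance and the Discrete Setting, for $k\geq3$}\label{sec:l1}

Here we can represent the set of satisfying assignments of any CNF formula. As in \cite[Theorems 5 and 7]{BKRSV}, we use exactly $\kappa$ positive examples, so that the farthest one decides. It matters that the number of features does not depend on the number of clauses.

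\begin{proposition}\label{prop:l1}
Let $k\geq3$, and let the setting be $(\{0,1\},D_H)$ or $(\R,D_1)$. Let $W\subseteq\{0,1\}^\nu$ be given by a CNF formula with non-empty clauses, and let $\bar0\notin W$. One can compute in polynomial time a generalized classifier $f$ with $4\nu$ features and a vector $\bar x$ such that $\msr(f,\bar x)=\beta(W)$.
\end{proposition}

\begin{proof}
There are $2\nu$ \emph{main} components, one for each literal, followed by $2\nu$ \emph{padding} components. The positive examples are $\bar a=(\bar0,\bar0)$, with multiplicity $1$, and $\bar a'=(\bar1,\bar0)$, with multiplicity $\kappa-1$. The negative examples all have multiplicity $\kappa$. They are:
\begin{itemize}
\item[(i)] $(\bar1_T,\bar1_{[|T|-1]})$ for each clause, where $T$ is the set of negations of its literals;
\item[(ii)] $(\bar1-\bar1_{\{z,\neg z\}},\bar0)$ for each variable $z$;
\item[(iii)] in the continuous setting only, $(\frac12\bar1,\bar0)$.
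\end{itemize}
Thus $f(\bar y)=1$ if and only if $\max(\|\bar y-\bar a\|_1,\|\bar y-\bar a'\|_1)\leq\|\bar y-\bar b\|_1$ for every negative example $\bar b$. For Boolean $\bar y$ with zero padding, and $\bar b$ of type (i) or (ii) respectively, we have
\begin{equation}\label{eq:diff}
\begin{aligned}
\|\bar y-\bar b\|_1-\|\bar y-\bar a\|_1&=2\,|\{\lambda\in T\mid\bar y[\lambda]=0\}|-1,\\
\|\bar y-\bar b\|_1-\|\bar y-\bar a'\|_1&=2(\bar y[z]+\bar y[\neg z]-1).
\end{aligned}
\end{equation}

For an assignment $\sigma$, let $\bar y_\sigma$ consist of the truth values of the literals, with zero padding. It has distance $\nu$ from $\bar a$, from $\bar a'$ and from the example (iii). By \eqref{eq:diff}, $f(\bar y_\sigma)=1$ exactly when $\sigma\in W$. Let $\bar x=\bar y_{\bar0}$, so $f(\bar x)=0$. If $X$ is a sufficient reason for $\bar x$, then the variables that have a literal in $X$ block $W$. Hence $\msr(f,\bar x)\geq\beta(W)$.

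Conversely, let $X$ block $W$. We claim that $\{\neg z\mid z\in X\}$ is a sufficient reason. Suppose that $f(\bar y)=1$ and $\bar y[\neg z]=1$ for all $z\in X$. Replace the padding of $\bar y$ by zeros. The distances to $\bar a$ and $\bar a'$ drop by the norm of the padding, and no distance drops by more. Next, move each main component to the nearest point of $[0,1]$. This changes all distances by the same amount. So we still have $f(\bar y)=1$.

The distances from $\bar y$ to $\bar a$ and $\bar a'$ now sum to $2\nu$. In the continuous setting, example (iii) therefore gives $\sum_\lambda|\bar y[\lambda]-\frac12|\geq\nu$, which forces $\bar y$ to be Boolean. Define $\sigma(z)=1-\bar y[\neg z]$. By the second line of \eqref{eq:diff}, every literal $\lambda$ with $\bar y[\lambda]=0$ is false under $\sigma$. By the first line, $\sigma$ satisfies every clause. But $\sigma$ vanishes on $X$, a contradiction.
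\end{proof}

It remains to create a gap for CNF formulas, measured against the number of variables. The next lemma is in the spirit of~\cite{Umans,TUZ}. A satisfying assignment describes a search tree that finds every covered witness and refutes it. We give a direct construction, which we will reuse over the reals. The tree is stored in interchangeable slots, so that fixing an auxiliary variable spoils only one slot.

\begin{lemma}\label{lem:cnf}
Let $\mathcal L\in\Sigma_2^p$. Given $I$, one can compute in polynomial time a CNF formula with $\nu$ variables, $|V|\leq\nu\leq4|V|$, whose set $W$ of satisfying assignments has $\bar0\notin W$ and
\[I\in\mathcal L\ \Longrightarrow\ \beta(W)\leq Lq,\qquad\qquad I\notin\mathcal L\ \Longrightarrow\ \beta(W)\geq K.\]
\end{lemma}

\begin{proof}
Take $N$ and $\mathcal R\in\np$ as in \eqref{eq:class}. We identify a binary string of length at most $N$ with a vector of $\F_3^N$ by padding it with $2$s, and apply Lemma~\ref{lem:code} with $d=N$.

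The variables are $z_v$ for $v\in V$, together with $3K$ disjoint groups called \emph{slots}. A slot has four flags: \emph{active}, \emph{root}, \emph{cut} and \emph{split}. It also has fields, in fixed-length binary encodings, for three binary strings $w,w^0,w^1$ of length at most $N$, two pointers $j_0,j_1\in[3K]$, a seed $\alpha\in\F_q$, an address $v\in V$, and a certificate. We say that the slot \emph{holds} $w$. It is \emph{well formed} if its fields are valid encodings, its root flag is set only if $w$ is empty, and one of the following holds:
\begin{itemize}
\item[(A)] the cut flag is set and $v=H_\alpha(w)$;
\item[(B)] the split flag is set, $|w|<N$, $w^0=w0$ and $w^1=w1$;
\item[(C)] $|w|=N$ and the certificate proves that $w$ is refutable.
\end{itemize}
A circuit of size polynomial in $|I|$ and $\log L$ checks this. Add to the slot a variable for each gate. Write the usual clauses saying that the circuit accepts, and extend each of them by the literal ``not active''. We take $L\geq c(N+1)$, and large enough that a slot has at most $L$ variables. Then $\nu\leq|V|+3KL\leq4|V|$.

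The remaining clauses say the following.
\begin{itemize}
\item[(i)] Some slot has its root flag set, and every such slot is active.
\item[(ii)] If an active slot has its cut flag set and has address $v$, then $z_v=1$.
\item[(iii)] If an active slot has its split flag set, then for $b\in\{0,1\}$, slot $j_b$ is active and holds $w^b$.
\end{itemize}
No new variables are needed for (ii) and (iii), as we write separate clauses for each slot and each possible value of the address or pointer. The number of clauses is polynomial in $L$. By (i), $\bar0\notin W$.

Suppose that some $w^*\in\{0,1\}^N$ is not refutable. Let $X$ consist of the variables $z_v$ with $v=H_\alpha(w)$ for some prefix $w$ of $w^*$ and some $\alpha$. Then $|X|\leq(N+1)q\leq Lq$. Assume that a satisfying assignment vanishes on $X$. By (i), an active slot holds the empty string. Consider an active slot that holds a prefix of $w^*$ of the greatest possible length. It is well formed. But (A) contradicts (ii), (B) contradicts maximality by (iii), and (C) contradicts the choice of $w^*$. So $X$ blocks $W$.

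Suppose instead that every string of length $N$ is refutable, and let $X$ be a set of fewer than $K$ variables. Put $T=\{v\mid z_v\in X\}$. By Lemma~\ref{lem:code}, $T$ covers fewer than $K$ strings. Grow a tree from the empty string, giving the children $w0$ and $w1$ to every covered node $w$ with $|w|<N$. This tree has fewer than $2K$ nodes, while more than $2K$ slots contain no variable of $X$. Store each node in its own such slot, make these slots active, and set the root flag for the empty string. An uncovered node uses (A), with a seed for which $H_\alpha(w)\notin T$. A covered node uses (B), with pointers to its children, or (C) if it has length $N$. Unused flags are $0$, unused fields hold any valid encoding, and gate variables take their computed values. Set all variables of the other slots to $0$, and let $z_v=1$ exactly when $v\notin T$. This assignment satisfies the formula and vanishes on $X$.
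\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Apply Lemma~\ref{lem:cnf}, Proposition~\ref{prop:l1} and Lemma~\ref{lem:weights}. The instance has $4\nu+O(\log L)$ features, and its optimum is either at most $Lq+O(\log L)\leq L^{2c}$ or at least $K$. So \eqref{eq:goal} holds with $A=2$.
\end{proof}

\section{The Continuous Setting with the $\ell_p$-distance, for $p\geq3$}\label{sec:lp}

By a \emph{quadratic system} we mean a system of inequalities
\[\sum_{i=1}^\nu(\lambda_it_i+\lambda'_it_i^2)\geq\tau\qquad\text{in variables } t_1,\dots,t_\nu\in[0,1],\]
with integer coefficients and $|\lambda_i|,|\lambda'_i|\leq16$. We show that the solution set of any such system is, up to repeating each component a constant number of times, the cell of a single positive example.

The idea is to give each variable a block of features. If all features of a block have the same value $t$, then a difference of two scores can depend on $t$ through any polynomial of degree less than $p$. For $p\geq3$ this includes $t^2$. The difficulty is to force the features of a block to be equal. Swapping two components of the positive example forces them to be sorted. One further inequality then forces the largest to be at most the smallest.

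\begin{proposition}\label{prop:lp}
Fix an integer $p\geq3$. Let $W\subseteq[0,1]^\nu$ be given by a quadratic system, with $\bar0\notin W$. One can compute in polynomial time a weighted $1$-NN classifier $f$ over $(\R,D_p)$ with $C_p\nu$ features and $\msr(f,\bar0)=\beta(W)$, where $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
There is one positive example $\bar a$, with weight $0$. Put $\psi_{s\to s'}(t)=|t-s'|^p-|t-s|^p$. A negative example $\bar b$ with weight $-\tau$ imposes on positively classified vectors the constraint
\begin{equation}\label{eq:cell}
\sum_j\psi_{\bar a[j]\to\bar b[j]}(\bar y[j])\ \geq\ \tau,
\end{equation}
and $f^{-1}(1)$ is exactly the set where all these constraints hold. We describe a constraint by saying which components of $\bar a$ are \emph{moved} in $\bar b$; the others contribute $0$. By strict convexity of $|t|^p$, the function $\psi_{s\to s'}$ is strictly decreasing on $\R$ if $s<s'$, and strictly increasing if $s>s'$.

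\emph{Step 1: polynomials as sums of moves.}
Call $\psi_{s\to s'}$ \emph{small} if $s,s'\in[p+1]$. The polynomials $(s-t)^p$, for $s\in[p+1]$, agree with $|t-s|^p$ on $[0,1]$. They form a basis of the rational polynomials of degree at most $p$. Choose a positive integer $\Delta$ such that $\Delta t^e$ has integer coordinates in this basis for all $e<p$. These coordinates sum to zero, as one sees from the coefficient of $t^p$. So on $[0,1]$, each of $\pm\Delta t^e$ is a sum of small functions. It follows that there is an integer $C$, depending only on $p$, such that:
\begin{itemize}
\item every small function is $C$-Lipschitz on $[0,1]$;
\item for every integer polynomial $Q$ of degree less than $p$, the function $\Delta Q$ is on $[0,1]$ a sum of at most $C\|Q\|$ small functions, where $\|Q\|$ is the sum of the absolute values of the coefficients of $Q$.
\end{itemize}

\emph{Step 2: the blocks.}
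For an integer $B>p+1$, let $\chi(t)=(B+\Delta-t)^p-(B-t)^p$. For $t\in[0,1]$ we have
\[\psi_{B\to B+\Delta}(t)=\chi(t),\qquad\psi_{-B\to-B-\Delta}(t)=\chi(-t),\qquad\chi'(t)\leq-(B-1)^{p-2}.\]
The coefficient of $t^e$ in $\chi$ is $\pm\binom pe((B+\Delta)^{p-e}-B^{p-e})$. It is a multiple of $\Delta$, it vanishes for $e=p$, and it is $O(B^{p-e-1})$ otherwise. Therefore
\[2\chi(0)-\chi(t)-\chi(-t)=\Delta Q_0(t)\]
for an integer polynomial $Q_0$ of degree less than $p$. Only even powers $e\geq2$ occur in $Q_0$, so $\|Q_0\|=O(B^{p-3})$ as $B$ grows. Fix $B$, depending only on $p$, so large that
\begin{equation}\label{eq:B}
(B-1)^{p-2}>C^2\|Q_0\|.
\end{equation}
Each variable $t_i$ gets a block of features. The block has a \emph{low} feature, where $\bar a$ is $-B$, and a \emph{high} feature, where $\bar a$ is $B$. For each $s\in[p+1]$, it also has $C\max(\|Q_0\|,32)$ \emph{middle} features where $\bar a$ is $s$. There are enough middle features to assign a different one to each term of any single sum used below.

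\emph{Step 3: forcing a block to be constant.}
Let $y_{\rm lo}$, $y_{\rm hi}$ and $y_j$ denote the values of $\bar y$ in a block. We impose three kinds of constraints.
\begin{itemize}
\item[(i)] For features $j,j'$ of the block with $\bar a[j]<\bar a[j']$, swap these two components and take $\tau=0$. With $\psi=\psi_{\bar a[j]\to\bar a[j']}$, the constraint is $\psi(y_j)-\psi(y_{j'})\geq0$. It is equivalent to $y_j\leq y_{j'}$.
\item[(ii)] Require $\psi_{-B\to-B-1}(y_{\rm lo})\geq\psi_{-B\to-B-1}(0)$ and $\psi_{B\to B+1}(y_{\rm hi})\geq\psi_{B\to B+1}(1)$. These say that $y_{\rm lo}\geq0$ and $y_{\rm hi}\leq1$.
\item[(iii)] Write $\Delta Q_0=\sum_j\psi_j$ as a sum of at most $C\|Q_0\|$ small functions, each realized by moving a different middle feature $j$. Require
\[\chi(y_{\rm hi})+\chi(-y_{\rm lo})+\sum_j\psi_j(y_j)\ \geq\ 2\chi(0).\]
By (i) and (ii) all values lie in $[0,1]$, where this constraint has the form \eqref{eq:cell}.
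\end{itemize}
A block with a constant value in $[0,1]$ satisfies all of these, with equality in (iii). Conversely, (i) and (ii) give $0\leq y_{\rm lo}\leq y_j\leq y_{\rm hi}\leq1$. Compare (iii) with the equality that holds when every value is replaced by $y_{\rm lo}$. We get
\[0\ \leq\ \chi(y_{\rm hi})-\chi(y_{\rm lo})+\sum_j\big(\psi_j(y_j)-\psi_j(y_{\rm lo})\big)\ \leq\ \big(C^2\|Q_0\|-(B-1)^{p-2}\big)(y_{\rm hi}-y_{\rm lo}).\]
By \eqref{eq:B}, $y_{\rm hi}=y_{\rm lo}$. So the constraints say exactly that block $i$ has a constant value $t_i\in[0,1]$.

\emph{Step 4: the system.}
For each inequality of the system we add one constraint, with threshold $\Delta\tau$. In block $i$, it moves middle features so that their functions sum to $\Delta(\lambda_it+\lambda'_it^2)$. This is possible by Step~1, because $2<p$.

Now $f(\bar y)=1$ if and only if all blocks are constant and their values form a point of $W$. Fixing one or more features of block $i$ to $0$ has the same effect as fixing $t_i=0$. Hence $\msr(f,\bar0)=\beta(W)$.
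\end{proof}

We next extend Lemma~\ref{lem:cnf} to real certificates. We use the problem ETR-INV: given equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$, decide whether they have a solution with all variables in $[\frac12,2]$. Abrahamsen, Adamaszek and Miltzow~\cite{AAM} proved that it is $\ER$-complete.

\begin{lemma}\label{lem:real}
Lemma~\ref{lem:cnf} holds for every $\mathcal L\in\EAR$, with a quadratic system in place of the CNF formula.
\end{lemma}

\begin{proof}
From $(I,w)$ we can compute in polynomial time an ETR-INV instance $\mathcal E(I,w)$ that is solvable exactly when $w$ is refutable. Its variables are among $\xi_1,\dots,\xi_M$, where $M$ is polynomial in $|I|$. Repeat the construction of Lemma~\ref{lem:cnf} with one change. The certificate field now has one bit for each of the $O(M^3)$ possible equations, and alternative (C) reads: $|w|=N$, and these bits mark exactly the equations of $\mathcal E(I,w)$.

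Each Boolean variable $t$ becomes a variable in $[0,1]$ with $t^2-t\geq0$, and each clause becomes a linear inequality. Each slot also receives real variables $t_i$ and $t_{ij}$, for $i,j\in[M]$, where $t_i$ stands for $\xi_i/2$. If the slot is active, we require $4t_i\geq1$ for all $i$. If the bit of an equation is set, we require, according to its form,
\[2t_i=1,\qquad\text{or}\qquad t_i+t_j=t_l,\qquad\text{or}\qquad 2t_{ij}=t_i+t_j\ \text{ and }\ 8t_{ij}^2-2t_i^2-2t_j^2=1.\]
The last pair expresses $4t_it_j=1$. Each requirement is a conjunction of conditions ``if $b=1$ then $F\geq0$'', where $b$ is a Boolean variable and $|F|\leq16$ on the unit cube. We write such a condition as $F+16(1-b)\geq0$. The result is a quadratic system, and for $L$ large enough a slot still has at most $L$ variables.

In any solution, an active slot that satisfies (C) holds a refutable string. So the bound for $I\in\mathcal L$ follows as before. For $I\notin\mathcal L$, use the same tree. A slot that uses (C) stores a solution of $\mathcal E(I,w)$, with $t_{ij}=(t_i+t_j)/2$. The other active slots have all equation bits equal to $0$ and all real variables equal to $1$. Inactive slots are entirely zero, which violates no condition.
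\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(3)]
Apply Lemma~\ref{lem:real}, Proposition~\ref{prop:lp} and Lemma~\ref{lem:weights}. The instance has $C_p\nu+O(\log L)$ features, and \eqref{eq:goal} holds with $A=2$ as in part (2).
\end{proof}

\section{The $\ell_1$-distance and the Discrete Setting, for $k=1$}\label{sec:k1}

In these two cases we represent monotone formulas of depth three,
\[\Phi=\bigwedge_{j=1}^J\ \bigvee_{U\in\mathcal U_j}\ \bigwedge_{v\in U}z_v,\]
where each $\mathcal U_j$ is a non-empty family of non-empty subsets of $[\nu]$. A set $T\subseteq[\nu]$ \emph{satisfies} $\Phi$ if it contains a member of every $\mathcal U_j$. Let $\mathrm{opt}(\Phi)$ be the least size of such a set. The next construction extends the use of ``guards'' in the proof of \cite[Theorem~1]{BKRSV}.

\begin{proposition}\label{prop:k1}
Given $\Phi$, one can compute in polynomial time sets $S^+,S^-$ of Boolean vectors of dimension $2\nu(1+\lceil\log_2J\rceil)$ whose $1$-NN classifier has $\msr(f,\bar0)=\mathrm{opt}(\Phi)$, both in $(\{0,1\},D_H)$ and in $(\R,D_1)$.
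\end{proposition}

\begin{proof}
Let $\bar e_j$ be the binary expansion of $j-1$, with $\lceil\log_2J\rceil$ digits, each repeated $2\nu$ times. The negative examples are $\bar b_j=(\bar1,\bar0,\bar e_j)$, where the first two parts have dimension $\nu$. The positive examples are $\bar a_{j,U}=(\bar1-\bar1_U,\bar1_{[|U|-1]},\bar e_j)$, for $U\in\mathcal U_j$.

If a real vector $\bar y$ vanishes on $U$, then $\|\bar y-\bar a_{j,U}\|_1-\|\bar y-\bar b_j\|_1\leq-|U|+(|U|-1)<0$. So $f(\bar0)=1$, and every set that satisfies $\Phi$ is a sufficient reason.

Conversely, let $X$ be a set of features with $|X|<\mathrm{opt}(\Phi)\leq\nu$. For some $j$, it contains no member of $\mathcal U_j$. Let $\bar y$ be $\bar b_j$ with the components in $X$ set to $0$. Then $\|\bar y-\bar b_j\|_1<\nu$. For $U\in\mathcal U_j$ we have $\|\bar y-\bar a_{j,U}\|_1-\|\bar y-\bar b_j\|_1=2|U\setminus X|-1>0$. For $j'\neq j$ we have $\|\bar y-\bar a_{j',U}\|_1\geq2\nu-|X|>\nu$. Hence $f(\bar y)=0$, and $X$ is not a sufficient reason.
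\end{proof}

Dinur and Safra~\cite{DS} proved that, for every $\delta>0$, it is NP-hard to approximate $\mathrm{opt}(\Phi)$ within $2^{\log^{1-\delta}|\Phi|}$. We immediately obtain the following.

\begin{corollary}\label{cor:k1}
For $k=1$ and every $\varepsilon>0$, it is $\np$-hard to approximate minimum sufficient reasons within $2^{\log^{1-\varepsilon}n}$ in $(\{0,1\},D_H)$ and in $(\R,D_1)$.
\end{corollary}

To reach $n^{1-\varepsilon}$, we commit to an assignment with a hash tree and open it at a few places, as in Kilian's protocol~\cite{Kilian}. List-recoverable codes were combined with hash trees in work on multi-collision resistance~\cite{BKP,KNY}. No cryptographic assumption is needed here, because a small set of features covers few inputs of the hash function.

\begin{proof}[Proof of Theorem~\ref{thm:main}(4)]
By the PCP theorem~\cite{ALMSS}, there is $\eta>0$ for which it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. Take such a formula, with at most $N$ variables and at most $N$ clauses.

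Fix a constant $r\geq2$ before choosing $c$. Let $B=\lceil N^{1/r}\rceil$, and index the variables by tuples $x=(x_1,\dots,x_r)\in[B]^r$. Regard the two truth values as two fixed elements of $V$. A \emph{block} is an element of $V^B$, which we identify with $\F_3^d$ for $d=Bc\log_3q$. We can take $L$ polynomial in $N$ with $L\geq\max(cd,rB^r)$, so that Lemma~\ref{lem:code} applies to blocks. Put $m=2c^2$, and let $R=O(\log N)$ be a positive integer with $K^{m^{r-1}}(1-\eta)^R<1$.

Given $\bar\alpha\in\F_q^m$, an \emph{opening} of $x$ is a family of blocks $u_\sigma$, indexed by the words $\sigma$ over $[m]$ of length less than $r$, such that
\begin{equation}\label{eq:open}
u_{\sigma l}[x_{|\sigma|+2}]=H_{\alpha_l}(u_\sigma)\qquad\text{for } |\sigma|\leq r-2\text{ and } l\in[m].
\end{equation}
Its \emph{value} is $u_\emptyset[x_1]$, where $\emptyset$ is the empty word. Its \emph{top} is the tuple $(u_\sigma)_{|\sigma|=r-1}$. Its \emph{support} is the set of all $H_\alpha(u_\sigma)$, over all $\sigma$ and all $\alpha\in\F_q$.

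The formula $\Phi$ has variable set $V$. It has one family $\mathcal U$ for each $\bar\alpha\in\F_q^m$ and each sequence of $R$ clauses. To obtain a member of $\mathcal U$, choose an opening of each variable in these clauses, so that all openings have the same top and their values are truth values satisfying the $R$ clauses. The member is the union of their supports. We also put $V$ itself in every family, to keep it non-empty.

The number of families is $J\leq q^mN^R=2^{O(\log^2N)}$. A member is specified by $O(R)$ blocks of $O(B\log N)$ bits each. So $\Phi$ can be constructed in time $2^{O(N^{1/r}\log^2N)}$.

Suppose that $\pi\colon[B]^r\to V$ is a satisfying assignment. For each word $\omega$ over $\F_q$ of length at most $r$, define $\pi^\omega\colon[B]^{r-|\omega|}\to V$ by
\[\pi^\emptyset=\pi,\qquad\pi^{\omega\alpha}(x')=H_\alpha\big(\pi^\omega(\,\cdot\,,x')\big).\]
Let $T$ be the set of all values of the functions $\pi^\omega$ with $1\leq|\omega|\leq r$. Then $|T|\leq rB^rq^r\leq L^{2rc}$. For any $\bar\alpha$ and $x$, the blocks
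\[u_{l_1\dots l_j}=\pi^{\alpha_{l_1}\dots\alpha_{l_j}}(\,\cdot\,,x_{j+2},\dots,x_r)\qquad(0\leq j<r)\]
form an opening of $x$. Its value is $\pi(x)$, its support lies in $T$, and its top does not depend on $x$. Hence $T$ satisfies $\Phi$.

Suppose instead that every assignment violates at least an $\eta$ fraction of the clauses, and let $|T|<K$. Then $T$ covers fewer than $K$ blocks. By Lemma~\ref{lem:code}(a) and the inequality $\binom K2L^{-m}<1$, there is $\bar\alpha$ such that $H_{\bar\alpha}$ is injective on the covered blocks. Fix this $\bar\alpha$, and call an opening \emph{covered} if all its blocks are covered.

In a covered opening of $x$, the blocks $u_{\sigma1},\dots,u_{\sigma m}$ determine $H_{\bar\alpha}(u_\sigma)$ by \eqref{eq:open}, and hence determine $u_\sigma$. So the top determines the whole opening. Each tuple of $m^{r-1}$ covered blocks thus defines an assignment: $x$ gets the value of its covered opening with that top, if this opening exists and its value is a truth value, and $x$ is false otherwise.

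There are at most $K^{m^{r-1}}$ such assignments. By the choice of $R$, some sequence of $R$ clauses is not fully satisfied by any of them. Consider the family given by $\bar\alpha$ and this sequence. If $T$ contained one of its members, then the openings that define this member would be covered. Their common top would define an assignment satisfying all $R$ clauses, which is impossible. Hence $\mathrm{opt}(\Phi)\geq K$.

Proposition~\ref{prop:k1} now gives an instance with at least $|V|$ and at most $O(|V|\log^2N)$ features. So \eqref{eq:goal} holds with $A=2r$. For a fixed language in NP, the number $N$ is polynomial in the input length $s$. A large enough $r$ therefore makes the running time $2^{O(s^\gamma)}$.
\end{proof}

\section{Final Remarks}\label{sec:final}

Table~\ref{tab:summary} compares our results with those of~\cite{BKRSV}. The exact problem is now classified in every setting. Except in the last row, approximating it within $n^{1-\varepsilon}$ is as hard as solving it exactly.

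\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\toprule
Setting & $k$ & Exact problem in \cite{BKRSV} & Exact problem now & $n^\varepsilon$ versus $n^{1-\varepsilon}$\\
\midrule
$(\R,D_2)$ & $\geq1$ & NP-complete & NP-complete & NP-hard\\
$(\R,D_p)$, $p\geq3$ & $\geq1$ & NP-hard & $\EAR$-complete & $\EAR$-hard\\
$(\R,D_1)$ & $\geq3$ & NP-hard & $\Sigma_2^p$-complete & $\Sigma_2^p$-hard\\
$(\{0,1\},D_H)$ & $\geq3$ & $\Sigma_2^p$-complete & $\Sigma_2^p$-complete & $\Sigma_2^p$-hard\\
$(\R,D_1)$, $(\{0,1\},D_H)$ & $1$ & NP-complete & NP-complete & hard$^{*}$\\
\bottomrule
\end{tabular}
\caption{Complexity of minimum sufficient reasons. $^{*}$For NP, under subexponential-time reductions.}
\label{tab:summary}
\end{table}

Three questions remain open.
\begin{itemize}
\item Is the gap problem in the last row NP-hard under polynomial-time reductions? By Proposition~\ref{prop:k1}, it would suffice to prove the same gap for monotone formulas of depth three.
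\item Our reduction for $\ell_2$ uses integers with polynomially many bits. Does the same gap hold when all numbers are written in unary?
\item Our ratios are measured in the number of features. The number of examples is a polynomial in $n$ whose degree grows as $\varepsilon$ decreases, and in the last row it is superpolynomial. What is the best ratio as a function of the number of examples?
\end{itemize}

\end{document}
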